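# A Volume-Contraction Lower Bound for Asymptotic Tracking with RISE-Type Controllers under Random Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gkesoulis, Verginis, Karras and Bechlioulis use the robust integral of the sign of the error (RISE) to track asymptotically inside a non-vanishing funnel, for disturbances with two bounded derivatives. We ask how far this can be improved. We consider finite-dimensional controllers made of smooth maps and integrated signum terms, none of which directly drives its own argument. The disturbance is a sinusoid whose frequency is modulated by a stationary Gaussian process. For almost every initial state, almost surely, asymptotic tracking with bounded states and gains requires $\bar aR^2\ge q/2$. Here $\bar a$ is the mean contraction rate of closed-loop volume, $R$ bounds the steady-state input rate, and $q$ measures the roughness of the disturbance derivative. Hence Matérn modulation with Hölder index below $1/2$ defeats all such controllers. At index $1/2$, the original controller with large gains tracks globally and almost surely. An exactly solved scalar example shows that the constant $1/2$ cannot be raised above $3/5$.

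## I. Introduction

Prescribed performance control [2] and funnel control [3] keep the tracking error of an uncertain plant inside a chosen envelope. Driving the error to zero takes a further mechanism, such as a vanishing envelope [4] or non-Lipschitz feedback [5]. Both make the incremental gain from the error to the input unbounded. RISE control [6] avoids this by placing a signum under an integral. Gkesoulis et al. [1] recently combined it with a barrier transformation, so that the funnel need not vanish.

The RISE results in [1], [6], the exponential version in [7] and the output-feedback version in [8] give sufficient conditions. All of them assume two bounded time derivatives of the disturbance. They do not say whether rougher disturbances could be rejected by adding adaptation, observers or more signum terms.

Our answer rests on an idea from outside this literature. In stochastic thermodynamics, the rate at which a system learns about a signal is bounded by its dissipation [9], and Fisher information connects this rate to precision [10]. Closest to our argument, Bedrossian, Blumenthal and Punshon-Smith [11, Prop. 1.4] identify the mean volume contraction of a smooth diffusion with the Fisher information of its stationary density. That identity does not apply here. A RISE loop is discontinuous and time-varying, and when it tracks, its state concentrates on a null set. We therefore prove a pathwise inequality, using forward and backward martingales in the manner of Lyons and Zheng [12].

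There are three contributions.

- For the plants of [1] with a randomly modulated sinusoidal disturbance, Theorem 1 gives a necessary condition for asymptotic tracking with bounded states and gains. It holds for every controller in Definition 1, from almost every initial state. We know of no earlier necessary condition for this class.
- Theorem 2 shows that the controller of [1], with large gains, tracks almost surely when the disturbance is bounded and its derivative is a bounded continuous semimartingale with bounded drift. In the Matérn family, this reaches the lowest regularity that Theorem 1 allows.
- For a scalar integrator with Ornstein–Uhlenbeck modulation, Theorem 3 finds the exact funnel width at which that controller stops tracking. It matches Theorem 1 up to a factor that tends to $6/5$ as the signum gain grows.

Sections II and III fix the setting, Section IV proves the general results, and Section V solves the example.

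## II. Preliminaries

Solutions are understood pathwise in the sense of Filippov [13]. An Ornstein–Uhlenbeck (OU) process is a stationary solution of $\mathrm dZ=-\kappa Z\,\mathrm dt+\sigma\,\mathrm dB$, where $\kappa,\sigma>0$ and $B$ is a Brownian motion. It is Markov and reversible. We normalize spectral densities so that its density is $\sigma^2/(\kappa^2+\omega^2)$.

We use Birkhoff's ergodic theorem, Lévy's zero–one law, and the almost sure (a.s.) convergence of nonnegative local supermartingales. We also use that $\int_0^t\psi\,\mathrm dB=o(t)$ a.s. for bounded adapted $\psi$.

## III. Problem Formulation

The plant is that of [1], with the disturbance $d$ displayed:
$$\dot x_i=x_{i+1}\quad(i<k),\qquad \dot x_k=f(x,t)+g(x,t)\,(u+d(t)).\tag{1}$$

**Assumption 1.** The functions $f,g$ are $C^2$, and $g\ge g_{\min}>0$. Their derivatives of orders $0,1,2$ are bounded for $x$ in compact sets, uniformly in $t$. The reference $y_d\in C^{k+2}$ has bounded derivatives of orders $0,\dots,k+2$.

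Put $\bar y_d=(y_d,\dots,y_d^{(k-1)})$, $e=x-\bar y_d$ and $w=\dot d$. The input that maintains $e=0$ is
$$u^*=-d-F_0,\qquad F_0(t)=\frac{f(\bar y_d,t)-y_d^{(k)}}{g(\bar y_d,t)}.$$

Let $\eta_i=(\mathrm d/\mathrm dt+\lambda)^{i-1}e_1$ with $\lambda>0$. Let $\rho\in C^2$ be non-increasing, with bounded derivatives and limit $\rho_\infty>0$. With $\xi=\eta_k/\rho$, $\varepsilon=\operatorname{artanh}\xi$ and $K=k_1+1$, the controller of [1] is
$$u=-K\varepsilon-\chi,\qquad \dot\chi=K\alpha\varepsilon+k_2\operatorname{sgn}\eta_k .\tag{2}$$
In [1], $\chi(0)$ is chosen so that $u(0)=0$. We allow any $\chi(0)$.

**Definition 1.** A controller is of *RISE type* if it has the form
$$u=h(e,\chi,t),\qquad \dot\chi=p(e,\chi,t)+\sum_{i=1}^{l}r_i(e,\chi,t)\operatorname{sgn}s_i,\qquad\chi\in\mathbb R^n,$$
where:

- $h\in C^2$ and $p,r_i\in C^1$ on a relatively open subset of $\mathbb R^{k+n}\times\mathbb R_{\ge0}$;
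- the $s_i$ are nonzero, pairwise non-proportional linear forms in $(e,\chi)$;
- $(\partial_\chi s_i)\,r_i\equiv0$ for each $i$, so that $\operatorname{sgn}s_i$ does not appear in $\dot s_i$.

The class contains (2) and the single-input versions of the controllers in [6] and [8]. The controller may use full knowledge of $f$ and $g$.

Let $\mathcal D_N$ be the set on which $e,\chi,h,p,r_i$ and the first derivatives of $h,p,r_i$ all have norm less than $N$. A solution has *bounded states and gains* if it stays in some $\mathcal D_N$ for all $t\ge0$. Let $-a$ be the divergence in $(e,\chi)$ of the closed-loop vector field, with the signum values frozen. Define
$$\bar a=\liminf_{t\to\infty}\frac1t\int_0^ta\,\mathrm ds,\qquad R=\min\Big\{\limsup_{t\to\infty}|\dot u|,\ \limsup_{t\to\infty}|\dot u-\dot u^*|\Big\},$$
ignoring null sets of times. Both are finite for such solutions.

Our test disturbance is
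$$d=A\sin\vartheta,\qquad\dot\vartheta=\tanh Y,\qquad A>0,\quad\vartheta\in\mathbb R/2\pi\mathbb Z.\tag{3}$$
It satisfies $|d|,|w|\le A$.

**Assumption 2.** The process $Y$ is stationary, centered and Gaussian. Its spectral density $S$ is continuous and positive, with $\int|\omega|^\epsilon S\,\mathrm d\omega<\infty$ for some $\epsilon>0$, and
$$\sigma_*^2:=\liminf_{\omega\to\infty}\omega^2S(\omega)\in(0,\infty].$$
The phase $\vartheta(0)$ is uniform and independent of $Y$.

Then $(\vartheta,Y)$ is stationary and has continuous paths. Put
$$\Gamma=\partial_Yw=A\cos\vartheta\operatorname{sech}^2Y,\qquad\gamma=\lim_{t\to\infty}\frac1t\int_0^t\Gamma^2\,\mathrm ds,\qquad q=\sigma_*^2\gamma .$$
By Birkhoff's theorem, $\gamma$ exists and is positive a.s. If $Y$ is an OU process, $q$ is the quadratic variation of $w$ per unit time.

The main examples are the Matérn densities $S=(1+\omega^2)^{-H-1/2}$ with $0<H\le1/2$. For these, $w$ is locally Hölder of every order below $H$. The case $H=1/2$ is an OU process, and $q=\infty$ for $H<1/2$.

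## IV. Main Results

### A. The lower bound

**Theorem 1.** *Consider (1) and (3) under Assumptions 1 and 2, with any controller of RISE type. For Lebesgue-almost every $(e(0),\chi(0))$, almost surely, every solution with bounded states and gains and with $e_1\to0$ satisfies*
$$\bar a\,R^2\ \ge\ q/2 .\tag{4}$$
*In particular, if $\sigma_*=\infty$, then for almost every initial state there is a.s. no such solution.*

*Proof.* We show that switching preserves volume, combine this with a time reversal of the noise, and then take time averages. Fix $N$ and write $X=(e,\chi,\vartheta)$. The $\vartheta$-equation adds nothing to the divergence.

**Step 1.** Fix a path of $Y$. Call a point *singular* if two of the $s_i$ vanish there, or if exactly one vanishes and $\dot s_i=0$. Let $\tau$ be the first time the solution leaves $\mathcal D_N$ or meets a singular point.

On compact subintervals of $[0,\tau)$, the solution is unique in both time directions and has finitely many switchings, all transversal. A crossing of $s_i=0$ multiplies the variational equation by the matrix $I\pm2\,(0,r_i,0)\,\nabla s_i^\top/\dot s_i$. Its determinant is $1\pm2(\partial_\chi s_i)r_i/\dot s_i=1$. Hence on $\{\tau>t\}$ the map $X_0\mapsto X(t)$ is injective and locally Lipschitz, with Jacobian
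$$\exp\Big(-\int_0^ta\,\mathrm ds\Big)\quad\text{a.e.}\tag{5}$$

Almost no solution meets a singular point inside $\mathcal D_N$ (compare [14]). To see this, suppose one does so at a time $\tau\in(0,T]$. In $\mathcal D_N$, each $\dot s_i$ is bounded, and it is Lipschitz in time while the other signs stay constant. So for all $\delta$ below some $\delta_0>0$, the solution spends the interval $[\tau-\delta,\tau)$ in
$$\bigcup_i\{|s_i|\le C\delta^2\}\ \cup\ \bigcup_{i\ne j}\{|s_i|,|s_j|\le C\delta\},$$
where $C$ does not depend on the solution. The part of this set with $|e|,|\chi|<N$ has volume $O(\delta^2)$.

Since $a$ is bounded on $\mathcal D_N$, (5) shows that the time spent there before $\min(\tau,T)$, integrated over $X_0$, is $O(\delta^2)$. The initial states in question, for given $T$ and $\delta_0$, therefore have measure $O(\delta)$ for every small $\delta$, and so form a null set. Take a countable union over $T$ and $\delta_0$. For almost every $X_0$, a solution that stays in $\mathcal D_N$ thus has $\tau=\infty$.

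**Step 2.** Fix $0<\sigma<\sigma_*$. For large $\kappa$ we have $S\ge\sigma^2/(\kappa^2+\omega^2)$ everywhere. We may therefore realize $Y=Z+Y'$, where $Z$ is an OU process and $Y'$ is an independent continuous stationary Gaussian process. Condition on $Y'$.

Express $v=\dot u-\dot u^*$ through the closed-loop equations:
$$v=v_0(X,t)+A\cos\vartheta\tanh Y,\qquad\partial_Yv=\Gamma .$$
Here $v_0$ is bounded on $\mathcal D_N$ and is $C^1$ for each fixed pattern of signs. Fix $\theta>0$ and put $\psi=\theta\,\Gamma v$. On the grid $t_j=j\delta$, $\delta=t/J$, with subscripts denoting values at $t_j$, define
$$\Xi^J=\sum_{j=1}^J\Big[\psi_j\big(\mathrm e^{-\kappa\delta}Z_j-Z_{j-1}\big)-\tfrac12\sigma^2\delta\,\psi_j^2\Big].$$

First evaluate $\Xi^J$ on the solution run *backward* from a deterministic state at time $t$. Set $\psi_j=0$ if this solution leaves $\mathcal D_N$ or meets a singular point in $[t_j,t]$. Then $\psi_j$ depends only on $Z|_{[t_j,t]}$.

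By reversibility, $Z_{j-1}-\mathrm e^{-\kappa\delta}Z_j$ is independent of $Z|_{[t_j,t]}$. It is centered Gaussian with variance at most $\sigma^2\delta$. Conditioning successively for $j=1,\dots,J$ gives $\mathbb E\exp\Xi^J\le1$. Integrate over the terminal states with $|e|,|\chi|<N$, and change variables by (5) for each noise path:
$$\mathbb E\int\mathbf 1_{\{\tau>t\}}\exp\Big(\Xi^J-\int_0^ta\,\mathrm ds\Big)\mathrm dX_0\le C_N .\tag{6}$$
The constant $C_N$ is independent of $t$ and $J$.

Now fix $X_0$ and let $J\to\infty$ along the *forward* solution, with $\psi=0$ after $\tau$. The process $\psi$ is a sum of two terms $P(s)G(Y(s))$. In each, $G$ is smooth with bounded derivatives, and $P$ is bounded, adapted, and of finite variation on $[0,t]$ when $\tau>t$.

Write $\Delta_j=Z_j-Z_{j-1}$. Replacing $P_j$ by $P_{j-1}$ in $\sum_jP_jG(Y_j)\Delta_j$ costs $O(\operatorname{Var}(P)\max_j|\Delta_j|)$, which tends to zero. Moreover,
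$$G(Y_j)=G(Z_{j-1}+Y_j')+G'(Z_{j-1}+Y'_j)\,\Delta_j+O(\Delta_j^2),$$
and both coefficients are known at time $t_{j-1}$. Hence, in probability on $\{\tau>t\}$,
$$\sum_j\psi_j\Delta_j\to\int_0^t\psi\,\mathrm dZ+\sigma^2\int_0^t\partial_Y\psi\,\mathrm ds .$$
The exponent in (6) therefore converges to
$$\Xi_t=\sigma\int_0^t\psi\,\mathrm dB+\int_0^t\Big(\sigma^2\partial_Y\psi-2\kappa Z\psi-\tfrac12\sigma^2\psi^2-a\Big)\mathrm ds .$$

By Fatou's lemma, (6) holds with exponent $\Xi_t$. So for almost every $X_0$, the sum $\sum_{t=1}^\infty t^{-2}\exp\Xi_t$ is a.s. finite on $\{\tau=\infty\}$. The stochastic integral is $o(t)$. Thus, along integer $t$,
$$\int_0^ta\,\mathrm ds\ \ge\ \int_0^t\Big(\theta\sigma^2\Gamma^2+\theta v\,(\sigma^2\partial_Y\Gamma-2\kappa Z\Gamma)-\tfrac12\theta^2\sigma^2\Gamma^2v^2\Big)\mathrm ds-o(t).\tag{7}$$

**Step 3.** Suppose also that $e_1\to0$. In $\mathcal D_N$, the derivatives $\dot e_1,\dots,e_1^{(k)}$ are Lipschitz, so they tend to zero by Barbalat's lemma. Then (1) gives $u-u^*\to0$.

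Let $G_1$ be an integrable function of the stationary process $(\vartheta,Y,Z)$, and let $G_2(t)$ be bounded and Lipschitz. We claim that a.s.
$$\int_0^tv\,G_1G_2\,\mathrm ds=o(t).\tag{8}$$
Put $G_1^\delta(s)=\delta^{-1}\int_s^{s+\delta}G_1$. By Birkhoff's theorem, $G_1^\delta(t)=o(t)$, and $|G_1^\delta|$ and $|\dot G_1^\delta|$ have bounded time averages. Since $v$ is the derivative of $u-u^*\to0$, integration by parts proves (8) for $G_1^\delta$.

The limiting time average of $|G_1-G_1^\delta|$ has expectation $\mathbb E|G_1(0)-G_1^\delta(0)|$, which tends to zero with $\delta$. The average therefore tends to zero a.s. along a sequence of $\delta$. As $v$ is bounded, (8) follows.

By (8), the middle term of (7) contributes $o(t)$. So does $\Gamma^2v\dot u^*$, because $\dot u^*=-w-\dot F_0$ and $\dot F_0$ is bounded and Lipschitz. Since $v^2\le\dot u^2-2v\dot u^*$, we get
$$\limsup_{t\to\infty}\frac1t\int_0^t\Gamma^2v^2\,\mathrm ds\le R^2\gamma,$$
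whichever term attains the minimum defining $R$. Thus
$$\bar a\ge\sigma^2\gamma\,\big(\theta-\tfrac12\theta^2R^2\big).$$
This statement no longer involves $Z$. It holds simultaneously for all integers $N$ and all positive rationals $\theta$ and $\sigma<\sigma_*$. Finiteness of $\bar a$ forces $R>0$. Letting $\theta\to R^{-2}$ and $\sigma\to\sigma_*$ gives (4). ∎

**Remark 1.** Inequality (4) shows that $\dot u-\dot u^*$ cannot tend to zero, so a persistent oscillation of the input rate is unavoidable in this setting. The designs in [4] and [5] fall outside the theorem because their gain $\partial_eh$ is unbounded.

### B. What the controller of [1] achieves

Let $\bar\eta=(\eta_1,\dots,\eta_{k-1})$, so that $\dot\eta_i=-\lambda\eta_i+\eta_{i+1}$ for $i<k$. Write $\dot\eta_k=\dot e_k+\Lambda(e)$ with $\Lambda$ linear. Then
$$m\dot\xi=z:=u+d+F,\qquad m=\frac\rho g,\qquad F=\frac{f-y_d^{(k)}+\Lambda-\dot\rho\,\xi}{g},\tag{9}$$
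where $m$ and $F$ are viewed as functions of $(\bar\eta,\xi,t)$. The boundedness argument in [1] uses a lower bound on $k_1$. We need a version for all gains.

**Lemma 1.** *Let Assumption 1 hold, let $d$ be continuous and bounded, and let $K,\alpha,k_2>0$. Every maximal solution of (1), (2) with $|\xi(0)|<1$ is global, with $e,\chi,\varepsilon$ bounded. The bounds depend on $d$ only through a bound on $|d|$.*

*Proof.* While $|\xi|<1$, the vector $\bar\eta$ is bounded. Hence $0<m\le\bar m$ and $|d+F|\le\bar F$ for some constants. Put $c=\bar m\max(\alpha,k_2)$ and $G=\chi+c\max(\xi,0)$.

Suppose $\chi\ge\bar F+1$. If $\xi>0$, then (9) gives
$$\dot G\le K\alpha\varepsilon+k_2-(c/\bar m)(K\varepsilon+1)\le0.$$
If $\xi<0$, then $\dot G=\dot\chi<0$. Zeros of $\xi$ are isolated, since $\dot\xi<0$ there. Hence $G\le\max\{G(0),\bar F+1+c\}$. By symmetry, $\chi$ is also bounded below.

Finally, $|\varepsilon|$ decreases whenever $K|\varepsilon|>\sup|\chi|+\bar F$. So $\varepsilon$ is bounded and the solution is global. ∎

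**Corollary 1.** *Under Assumptions 1 and 2, apply (2) with any positive gains to (1), (3). Let $\bar g$ and $C_0$ be the suprema of $g$ and $|\partial_{x_k}f-F_0\,\partial_{x_k}g|$ along $\bar y_d$. For almost every initial state in the funnel, a.s., $e_1\to0$ implies*
$$k_2^2\Big(\frac{(k_1+1)\,\bar g}{\rho_\infty}+C_0\Big)\ge\frac q2 .$$
*For Matérn modulation with $H<1/2$, no gains and no non-vanishing funnel satisfy this. With the initialization $u(0)=0$, the same holds for almost every $x(0)$ and almost every constant bias added to $d$.*

*Proof.* By Lemma 1, Theorem 1 applies. Here
$$a=\frac{gK}{\rho(1-\xi^2)}-\partial_{x_k}f-(u+d)\,\partial_{x_k}g.$$
If $e_1\to0$, then $\varepsilon$, $\dot\varepsilon$ and $u+d+F_0$ tend to zero. So $R\le k_2$ and $\bar a\le K\bar g/\rho_\infty+C_0$. Adding a bias to $d$ is equivalent to shifting $\chi(0)$. ∎

The next result shows that $H=1/2$ is attained. Its proof adapts the energy term $k_2|y|-Wy$ of [6], [7].

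**Theorem 2.** *Let Assumption 1 hold and let $|d|$ be bounded by a constant. Suppose $w=\dot d$ is adapted and*
$$|w|\le L_1,\qquad\mathrm dw=b\,\mathrm dt+\mathrm dM,\qquad|b|\le L_2,$$
*where $M$ is a continuous local martingale. There are $\bar K,\bar k_2$, depending only on $f,g,y_d,\rho,\lambda,L_1,L_2$, with the following property. If $K\ge\bar K$, $k_2\ge\bar k_2$ and $\alpha>0$, then every adapted solution of (1), (2), from any deterministic initial state with $|\xi(0)|<1$, stays in the funnel, and $e\to0$ exponentially a.s.*

*Proof.* **Step 1.** By Lemma 1, $|\xi|<1$ for all time. After a deterministic time, $\bar\eta$ therefore stays in a ball determined by $k,\lambda,\rho$. We work after that time. The constant $C\ge1$ and the $O(\cdot)$ bounds below do not depend on the gains or the initial state.

Let $F_1(\bar\eta,t)$ be the expression $\partial_tF+\partial_{\bar\eta}F\,\dot{\bar\eta}$ evaluated at $\xi=0$. By Assumption 1, $F_1$ and its derivative along solutions are bounded, and $\dot F=F_1+O(|z|+|\xi|)$. Thus $W=w+F_1$ and its drift are bounded by $C$, and
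$$\dot z=-\frac{Kz}{m(1-\xi^2)}-K\alpha\varepsilon-k_2\operatorname{sgn}\xi+W+O(|z|+|\xi|).\tag{10}$$

**Step 2.** Define
$$y=\int_0^\xi m(\bar\eta,s,t)\,\mathrm ds,\qquad\Pi=\int_0^\xi m(\bar\eta,s,t)\operatorname{artanh}s\,\mathrm ds,\qquad\Sigma=-\tfrac12\ln(1-\xi^2).$$
Then $y$ has the sign of $\xi$, and $|y|$ is comparable to $|\xi|$. Also
$$\dot y=z+O(|\xi|),\qquad \dot\Pi=z\varepsilon+O(\xi\varepsilon),\qquad 0\le\Pi\le C\xi\varepsilon,\qquad \xi^2/2\le\Sigma\le\xi\varepsilon .$$
Put
$$V_1=\tfrac12z^2+k_2|y|-Wy+K\alpha\Pi,\qquad V_2=\xi z+K\Sigma .$$
For $k_2\ge1$, after enlarging $C$, (10) gives
$$\mathrm dV_1\le\big[-Kz^2/C+C(z^2+k_2|\xi|+K\alpha\xi\varepsilon)\big]\mathrm dt-y\,\mathrm dM,$$
$$\dot V_2\le Cz^2-(k_2-C)|\xi|-K\alpha\xi\varepsilon .$$
The value of the signum at $\xi=0$ is irrelevant, since $z=0$ at almost all such times.

Take $\mu=2C+2$, $\bar k_2=2C$ and $\bar K=\max\{2\mu,\ C(C+\mu C+1)\}$. Then $V=V_1+\mu V_2$ satisfies
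$$V\ge\tfrac14z^2+\tfrac12k_2|y|,\qquad \mathrm dV\le-(z^2+k_2|\xi|+K\alpha\xi\varepsilon)\,\mathrm dt-y\,\mathrm dM .$$
The drift is at most $-cV$ for some gain-dependent $c>0$. So $\mathrm e^{ct}V$ is a nonnegative local supermartingale and is a.s. bounded. Hence $\xi$ decays exponentially, and so do $\bar\eta$ and $e$. ∎

**Remark 2.** The setting of [1] is the case $M=0$. The disturbance (3) with an OU process $Y$ is also covered, since Itô's formula gives the bounded drift
$$b=-A\sin\vartheta\tanh^2Y-\Gamma\,(\kappa Y+\sigma^2\tanh Y).$$
In that case, Lemma 1 and Step 1 of the proof of Theorem 1 show that the solution is unique, hence adapted, for almost every initial state.

## V. An Exactly Solved Example

Consider $\dot e=u+d$ with the controller (2) and a constant funnel width $\rho$. Let $d$ be given by (3), with $Y$ an OU process and $\vartheta(0)$ as in Assumption 2.

The Markov process $(\vartheta,Y)$ is ergodic. Indeed, the Fourier coefficients in $\vartheta$ of an invariant function satisfy
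$$\phi_n(Y(t))\exp\Big(\mathrm in\int_0^t\tanh Y\,\mathrm ds\Big)=\phi_n(Y(0)).$$
For $n\ne0$, the exponential is not determined by $Y(0)$ and $Y(t)$, so $\phi_n=0$. The coefficient $\phi_0$ is constant because $Y$ is ergodic. In particular, $q=\sigma^2\,\mathbb E\Gamma^2$.

**Theorem 3.** *In this example, let $k_2>A$ and $K,\alpha>0$, and put*
$$a^*=\mathbb E\,j,\qquad j(\vartheta,Y)=\frac{\sigma^2\Gamma^2\,(3k_2^2-w^2)}{5\,(k_2^2-w^2)^2}.$$
*Take any initial state $(e(0),\chi(0))$ with $|e(0)|<\rho$. If $K/\rho>a^*$, then $e\to0$ a.s. If $K/\rho<a^*$, then a.s. $e\not\to0$.*

*Proof.* We apply the perturbed test function method [15] to the logarithm of the action of the relay oscillator.

**Step 1.** Put $a_0=K/\rho$ and
$$z=\dot e,\qquad P=k_2|e|-we,\qquad E=\tfrac12z^2+P,\qquad \Omega=k_2^2-w^2.$$
The energy $E$ is comparable to $z^2+|e|$, and
$$\dot z=w-k_2\operatorname{sgn}e-\frac{a_0z}{1-\xi^2}-K\alpha\varepsilon .\tag{11}$$
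By Lemma 1, $(e,z)$ stays in a deterministic compact subset of $(-\rho,\rho)\times\mathbb R$. We have $E(0)>0$ a.s., and the solution is unique and adapted while $E>0$.

Let $D$ be the derivative along $\dot e=z$, $\dot z=w-k_2\operatorname{sgn}e$, with $\vartheta$ and $Y$ frozen. Then $DE=0$, and
$$Dz=w-k_2\operatorname{sgn}e,\qquad D(ez)=2E-3P,\qquad D(|e|z)=(2E-3P)\operatorname{sgn}e,$$
$$D(e^2z)=(4E-5P)\,e,\qquad D(e|e|z)=(4E-5P)\,|e| .$$
Call a *corrector* any linear combination of
$$z,\qquad ez/E,\qquad|e|z/E,\qquad e^2z/E^2,\qquad e|e|z/E^2$$
whose coefficients are polynomials in $w,b,\Gamma,1/\Omega$. Write $\phi\simeq\phi'$ if $\phi-\phi'=D\mathcal C$ for a corrector $\mathcal C$. The first three identities give
$$\frac PE\simeq\frac23,\qquad\frac{z^2}E\simeq\frac23,\qquad\frac{P\operatorname{sgn}e}E\simeq\frac{2w}{3k_2}.$$
Using $\Omega e=P\,(k_2\operatorname{sgn}e+w)$ and the last two identities, we obtain
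$$\frac eE\simeq\frac{4w}{3\Omega},\qquad\frac{e^2}{E^2}\simeq\frac{4(P+2we)}{5\Omega E}\simeq\frac{8(k_2^2+3w^2)}{15\,\Omega^2}.$$
For $U=\frac32\ln E-\ln\Omega$, it follows that
$$\partial_wU=-\frac{3e}{2E}+\frac{2w}\Omega\simeq0,\qquad\partial_w^2U=-\frac{3e^2}{2E^2}+\frac{2(k_2^2+w^2)}{\Omega^2}\simeq\frac{2(3k_2^2-w^2)}{5\,\Omega^2}.$$

By Itô's formula and (11), the drift of $U$ is
$$-\tfrac32a_0\frac{z^2}E+b\,\partial_wU+\tfrac12\sigma^2\Gamma^2\partial_w^2U+O(\sqrt E)=j-a_0+D\mathcal C+O(\sqrt E)$$
for some corrector $\mathcal C$.

The quantities $\mathcal C$, $\partial_\vartheta\mathcal C$, $(1+|Y|)\partial_Y\mathcal C$ and $\partial_Y^2\mathcal C$ are $O(\sqrt E)$. So are the last two terms of (11), while $\partial_z\mathcal C=O(1)$. Hence $\mathcal C$ has drift $D\mathcal C+O(\sqrt E)$. The function $\tilde U=U-\mathcal C=\frac32\ln E+O(1)$ therefore satisfies
$$\mathrm d\tilde U=\big(j-a_0+O(\sqrt E)\big)\mathrm dt+O(1)\,\mathrm dB .\tag{12}$$
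These coefficients are bounded, so $E$ does not reach zero in finite time.

**Step 2.** If $e\to0$, then $z\to0$ by Barbalat's lemma, so $E\to0$. Ergodicity and (12) then give
$$\lim_{t\to\infty}t^{-1}\ln E=\tfrac23(a^*-a_0).$$
This is impossible when $a_0<a^*$.

**Step 3.** Let $4\nu=a_0-a^*>0$. The time average of $j$ converges a.s. to $a^*$ uniformly over starting points $(\vartheta,Y)$ with $|Y|\le1$. To see this, drive a stationary copy $\tilde Y$ by the same Brownian motion. Then $Y-\tilde Y$ tends to zero and $\vartheta-\int_0^t\tanh\tilde Y$ tends to a constant, both exponentially and uniformly. Ergodicity gives the limit $a^*$ for the averages of $j(c+\int_0^t\tanh\tilde Y,\tilde Y)$ for almost every $c$. As $j$ is Lipschitz, this convergence is uniform in $c$.

Combine this with the exponential martingale inequality. There is a constant $L$ such that, from any time $t$ with $|Y(t)|\le1$, the following has conditional probability at least $1/2$: both $\int_t^{t+s}(j-a^*)$ and the martingale increment in (12) stay below $\nu s+L$ for all $s\ge0$.

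Choose $E_1$ so that the remainder in (12) is at most $\nu$ for $E\le E_1$. On the event just described,
$$\tilde U(t+s)\le\tilde U(t)+2L-\nu s$$
until $E$ reaches $E_1$. If $E(t)$ is below a small enough constant $E_0$, this never happens, and $E\to0$.

It remains to reach the level $E_0$. The function
$$Q=\tfrac12z^2+\tfrac12(z+K\varepsilon)^2+2k_2|e|+2K\alpha\int_0^e\operatorname{artanh}(s/\rho)\,\mathrm ds$$
is comparable to $E$ on our compact set. By (11), for some $c,C>0$,
$$\dot Q\le-a_0z^2-Kk_2|\varepsilon|+(2z+K\varepsilon)w\le-cQ+C|w| .$$
So there are $T>0$ and $\delta\in(0,1)$ such that $|Y|\le\delta$ on $[t+1,t+1+T]$ forces $E(t+1+T)\le E_0$. The conditional probability of this event has a positive lower bound on $\{|Y(t)|\le1\}$.

Consequently, the conditional probability of $e\to0$, given the past at time $t$, is bounded away from zero whenever $|Y(t)|\le1$. Such times recur a.s. Lévy's zero–one law gives $e\to0$ a.s. ∎

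**Remark 3.** The critical funnel width is exactly $(k_1+1)/a^*$, whatever the value of $\alpha$. The formula for $j$ gives
$$\tfrac35\,q\ \le\ a^*k_2^2\ \le\ \tfrac35\,q\,\big(1-A^2/k_2^2\big)^{-2}.$$
On convergent solutions, $\bar a=K/\rho$ and $R\le k_2$. Take $k_2$ large and $K/\rho$ just above $a^*$. The loop then tracks a.s., with $\bar aR^2$ below any prescribed number greater than $3q/5$. The best constant in (4) therefore lies in $[1/2,\,3/5]$.

## VI. Conclusion and Future Work

Under the random disturbances (3), a RISE-type loop with bounded states and gains can track from typical initial states only if it contracts volume at a rate of at least $q/(2R^2)$. The one-state controller of [1] already reaches the lowest Matérn index this permits. On the scalar example, no controller of RISE type improves on its infimal value of $\bar aR^2$ by more than a factor $6/5$.

We have not determined the best constant in (4), the borderline case $K/\rho=a^*$, or whether (2) tracks for Matérn indices above $1/2$, where the hypotheses of Theorem 2 fail.
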